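# On the Markov Properties That Define an MVR Chain Graph Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Five Markov properties of MVR chain graphs are known to be equivalent for all semi-graphoids. We give a necessary and sufficient graphical condition for a list of statements to be equivalent to them. It applies to every list in which each conditioning set precedes one of the two independent sets, and it holds for all acyclic directed mixed graphs. We then show that the reduced ordered local Markov property has a unique minimal sublist that defines the model, both for semi-graphoids and for arbitrary probability distributions. This sublist is a shortest ordered Markov property, and on $n$ vertices it is within a factor $n-1$ of the shortest Markov property of any form. For MVR chain graphs we describe it through minimal separators and common information, and we determine when the local Markov property does not need composition. None of the theorems assumes positivity.

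## 1. Introduction

A graphical model is specified by the conditional independences that can be read from a graph. The global Markov property lists all of them. Other Markov properties give shorter lists from which the rest can be recovered.

Multivariate regression chain graphs (MVR CGs; Cox and Wermuth, 1993) are the acyclic directed mixed graphs (ADMGs) without partially directed cycles. The main theorem of Javidian and Valtorta (2018, Section 3.2) states that five of their Markov properties are equivalent for all semi-graphoids. These are two forms of the global property and the ordered local property (Richardson, 2003), the block-recursive property of type IV (Drton, 2009), and the multivariate regression (MR) property (Marchetti and Lupparelli, 2011). Each can be exponentially long.

Short lists are known under extra axioms. Pairwise properties suffice for compositional graphoids (Sadeghi and Wermuth, 2016), and one statement per vertex suffices under composition (Kang and Tian, 2005). Without such axioms, Richardson (2003) reduced the ordered local property to maximal ancestral sets, and Jeong et al. (2025) enumerate the reduced list with polynomial delay. Kang and Tian (2005, Lemma 2) gave a sufficient condition for one of its statements to be redundant. Hu and Evans (2024) simplified the list further and reported that redundant statements can remain. These results give sufficient conditions for a list to define the model. Our contributions are exact conditions and matching lower bounds:

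- A characterization of all *recursive* lists that are equivalent to the global property for semi-graphoids (Theorem 8). The block-recursive, MR, ordered local, local and pairwise lists are all recursive.
- A unique least sublist of the reduced ordered local property that defines the model. No ordered list that defines the model is shorter, including those of Jeong et al. and of Hu and Evans. No list of any form is shorter by more than a factor $n-1$ (Theorem 10).
- The exact class of MVR CGs on which the local property needs no composition axiom (Theorem 11).
- A reduced MR property, optimal within a factor $n$ on every MVR CG (Theorem 14). Examples show that it can be exponentially shorter than the reduced ordered local property, that positivity can change the optimal length exponentially, and that semi-graphoids can need more statements than distributions.

## 2. Definitions and Concepts

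Throughout, $G$ is an ADMG on a set $V$ of $n\ge2$ vertices. We write $A+y$ for $A\cup\{y\}$ and $A-y$ for $A\setminus\{y\}$.

**Definition 1.** The sets $pa(A)$ and $ne(A)$ consist of the vertices $v\notin A$ with $v\to a$, respectively $v\leftrightarrow a$, for some $a\in A$. The ancestors $an(A)$ and descendants $de(A)$ include $A$. A set $Q$ is *ancestral* if $an(Q)=Q$. A vertex set is *connected* if it is connected by bidirected edges within the set. The connected components of $Q$ are the *districts* of the induced subgraph $G_Q$. The districts of an MVR CG are its chain components.

**Definition 2.** For ancestral $Q$, the *augmented graph* $H_Q$ is the undirected graph on $Q$ that joins two vertices if $G_Q$ has a path between them whose inner vertices are all colliders. We write $A\perp_m B\mid C$ if $C$ separates $A$ from $B$ in $H_{an(A\cup B\cup C)}$. This coincides with $m$-separation (Richardson, 2003, Theorem 1). The *global Markov property* is the list of all $m$-separations.

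**Definition 3.** A *semi-graphoid* is a set of statements $A\perp B\mid C$ about disjoint subsets of $V$ that is closed under symmetry, decomposition, weak union and contraction, and contains all statements with an empty side. Let $\mathcal S$ be the class of all semi-graphoids. Let $\mathcal P\subseteq\mathcal S$ be the class of independence models of random vectors with arbitrary state spaces. The letter $\mathcal C$ denotes either class. A list $L$ is a *$\mathcal C$-basis* if a member of $\mathcal C$ contains $L$ exactly when it satisfies the global Markov property.

We use five standard facts. The first two are immediate from Definition 2.

**(F1)** If $Q\subseteq Q'$ are ancestral, then $H_Q$ is a subgraph of $H_{Q'}$. Hence every separation in $H_Q$ is an $m$-separation. Also, intersecting all three sets of an $m$-separation with an ancestral set gives an $m$-separation.

**(F2)** Let $y$ have no child in the ancestral set $Q\ni y$, and let $D$ be its district in $G_Q$. The vertices adjacent to $y$ in $H_Q$ are those of $(D-y)\cup pa(D)$, and they are pairwise adjacent.

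**(F3)** Some finite-valued random vector has exactly the $m$-separations as its independences. To obtain it, replace each bidirected edge by a latent common parent and marginalize a distribution faithful to the resulting DAG (Meek, 1995). In particular, every basis consists of $m$-separations.

**(F4)** Suppose a semi-graphoid makes each vertex of a topologically ordered DAG independent of its other predecessors given its parents. Then it contains all $d$-separations of the DAG, and so all separations in its moral graph (Verma and Pearl, 1990; Lauritzen et al., 1990).

**(F5)** For $|S|\ge2$, the *parity distribution* on $S$ is uniform on the binary vectors $X_S$ of even sum, with all other variables constant. It violates $A\perp B\mid C$ exactly when $S\subseteq A\cup B\cup C$ and $S$ meets both $A$ and $B$.

Fix a total order $\prec$ in which parents precede children. Put $U_x=\{v:v\prec x\}$ and $V_x=U_x+x$. For an MVR CG we always use a *block ordering*, which lists the chain components one after another. Then $pre(T)$ is the union of the components listed before $T$.

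**Definition 4.** We call $(x,D)$ a *local pair* if $D$ is the district of $x$ in $G_Q$ for some ancestral $Q$ with $x\in Q\subseteq V_x$. Such sets $Q$ avoid $ne(D)$, so their union $W(x,D)$ is again such a set. With $M(x,D)=(D-x)\cup pa(D)$, the *local statement* of the pair is
$$\lambda(x,D):\qquad x\perp W(x,D)\setminus(M(x,D)+x)\mid M(x,D).$$

The local statements form the reduced ordered local property of Richardson (2003), which is also the property of Jeong et al. (2025). They are $m$-separations by (F2). Because $D$ is connected, local pairs satisfy
$$D\subseteq W(x,D')\ \Longrightarrow\ D\subseteq D'.\tag{1}$$

The next lemma is Richardson's theorem that the local statements form a basis, with a record of which statements are used.

**Lemma 5.** *Let $Q$ be ancestral. For $v\in Q$, let $D_v$ be the district of $v$ in $G_{Q\cap V_v}$. A semi-graphoid that contains $\lambda(v,D_v)$ for all $v\in Q$ contains every separation in $H_Q$.*

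**Proof.** By decomposition, the hypothesis of (F4) holds for the DAG on $Q$ with parent sets $M(v,D_v)$. By (F1) and (F2), its moral graph is a subgraph of $H_Q$. ∎

## 3. Markov Properties Equivalent to the Global Markov Property

The results of Sections 3.1 and 3.2 hold for all ADMGs.

### 3.1 Recursive Markov Properties and Modular Cuts

**Definition 6.** A statement $x\perp B\mid C$ is *ordered*, with *response* $x$, if $B\cup C\subseteq U_x$. A statement $A\perp B\mid C$ is *recursive* if all of $C$ precedes all of $A$, or all of $C$ precedes all of $B$. Its *pieces* are the statements
$$x\perp B\cap U_x\mid C\cup(A\cap U_x)\qquad(x\in A,\ B\cap U_x\ne\emptyset),$$
together with those obtained by exchanging $A$ and $B$.

Pieces are ordered. In a semi-graphoid, a recursive statement is equivalent to the set of its pieces. Decomposition and weak union give one direction. For the other, add the vertices of $A\cup B$ in increasing order and use contraction at each step.

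**Definition 7.** A *modular cut* on an ancestral set $Q$ is a family $\mathcal F$ of subsets of $Q$ such that:

**(C1)** if $K\in\mathcal F$ and $K\subseteq K'\subseteq Q$, then $K'\in\mathcal F$;

**(C2)** if $K,K'\in\mathcal F$ and $K\setminus K'\perp_m K'\setminus K\mid K\cap K'$, then $K\cap K'\in\mathcal F$.

An ordered statement $x\perp B\mid C$ *crosses* a modular cut $\mathcal F$ on $U_x$ if $B\cup C\in\mathcal F$ and $C\notin\mathcal F$.

The notion is adapted from single-element extensions of matroids (Crapo, 1965). The supersets of a fixed set $S$ form a modular cut. Crossing it amounts to having $S+x$ as a constrained set in the sense of Hu and Evans (2024). Intersections of modular cuts are modular cuts. By (F1), a modular cut $\mathcal F$ on $Q$ *lifts* to the modular cut $\{K\subseteq Q':K\cap Q\in\mathcal F\}$ on any ancestral $Q'\supseteq Q$.

For a set function $g$, put
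$$\Delta g(A,B\mid C)=g(A\cup C)+g(B\cup C)-g(A\cup B\cup C)-g(C).$$
If $g$ is submodular, the statements with $\Delta g=0$ form a semi-graphoid, called *structural* (Studený, 2005).

**Theorem 8.** *Let $G$ be an ADMG and $L$ a list of recursive $m$-separations. The following conditions are equivalent:*

*(i) $L$ is equivalent to the global Markov property for all semi-graphoids;*

*(ii) $L$ is equivalent to the global Markov property for all structural semi-graphoids;*

*(iii) for every $x$, each modular cut on $U_x$ that is crossed by some $m$-separation with response $x$ is crossed by a piece of $L$ with response $x$;*

*(iv) for every local pair $(x,D)$, the set $M(x,D)$ belongs to the smallest family $\mathcal F$ of subsets of $U_x$ that contains $W(x,D)-x$ and satisfies (C1), (C2) and*

**(C3)** *if $x\perp B\mid C$ is a piece of $L$ and $B\cup C\in\mathcal F$, then $C\in\mathcal F$.*

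**Proof.** The proof is given in Appendix A. ∎

**Example 1.** Let $G$ be an MVR CG, let $x$ lie in the chain component $T$, and put $P=pre(T)$. The local pairs at $x$ are given by the connected sets $D$ with $x\in D\subseteq T\cap V_x$. For these,
$$W(x,D)=P\cup D\cup R,\qquad R=(T\cap V_x)\setminus(D\cup ne(D)).$$
The MR property asserts $D\perp R\mid P$ and $D\perp P\setminus pa(D)\mid pa(D)$. By (C3), their pieces lead from $W(x,D)-x$ to $P\cup(D-x)$ and then to $M(x,D)$. This recovers the equivalence of the MR and global properties.

Now take $1\leftrightarrow2$ and an isolated last vertex $3$. The $m$-separation $3\perp\{1,2\}$ crosses both $\{\{1\},\{2\},\{1,2\}\}$ and $\{\{1,2\}\}$. The pairwise list $\{3\perp1\mid2,\ 3\perp2\mid1\}$ misses the first cut, and $\{3\perp1,\ 3\perp2\}$ misses the second. So neither is an $\mathcal S$-basis.

### 3.2 The Shortest Ordered Markov Property

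In general, statements that are redundant one at a time cannot all be deleted together. We show that for local statements they can.

**Definition 9.** A local pair, and its statement, is *$\mathcal C$-essential* if some member of $\mathcal C$ violates that local statement and no other. Let $E_{\mathcal C}$ be the list of $\mathcal C$-essential statements.

**Theorem 10.** *Let $G$ be an ADMG and $\mathcal C\in\{\mathcal S,\mathcal P\}$.*

*(a) A list of local statements is a $\mathcal C$-basis if and only if it contains $E_{\mathcal C}$.*

*(b) Every $\mathcal C$-basis of statements that are ordered with respect to $\prec$ has at least $|E_{\mathcal C}|$ members.*

*(c) Let $L$ be any $\mathcal C$-basis. Each vertex is the response of at most $|L|$ essential statements, and $|E_{\mathcal C}|\le(n-1)|L|$. The factor $n-1$ is attained.*

*(d) A pair $(x,D)$ is $\mathcal S$-essential if and only if $M(x,D)$ cannot be derived from $W(x,D)-x$ by (C1), (C2), and (C3) for the statements $\lambda(x,D')$ with $D'\neq D$.*

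**Proof.** (a) Necessity holds by definition. For sufficiency, let $I\in\mathcal C$ violate the global property. By Lemma 5 it violates some $\lambda(x,D)$. Choose $x$ as early as possible, and then $D$ maximal under inclusion. We show that $(x,D)$ is essential.

*Case 1: $\mathcal C=\mathcal S$.* Lemma 18 in the appendix gives a modular cut whose members all contain $D-x$. It is crossed by $\lambda(x,D)$ and by no $m$-separation with response $x$ that lies in $I$. If $\lambda(x,D')$ crosses it, then $D\subseteq D'$ by (1) and $\lambda(x,D')\notin I$, so $D'=D$. Lemma 17 turns this cut into a semi-graphoid that violates only $\lambda(x,D)$.

*Case 2: $\mathcal C=\mathcal P$.* Let $I$ be the model of $X$. Choose a binary function $Y$ of $X_x$ such that $\lambda(x,D)$ still fails with $Y$ in place of $X_x$. We mask $Y$ with a one-time pad. Take independent fair bits $\varepsilon_d$, $d\in D-x$, independent of $X$, and put
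$$X'_d=(X_d,\varepsilon_d)\quad(d\in D-x),\qquad X'_x=Y+\sum_{d\in D-x}\varepsilon_d\pmod 2.$$
Keep the other variables before $x$ unchanged, and make those after $x$ constant.

Adding independent bits preserves the local statements with response before $x$. Those with a later response hold because the response is constant. Consider $\lambda(x,D')$. If $D\not\subseteq W(x,D')$, one of the bits is missing, so $X'_x$ is independent of $X'_{W(x,D')-x}$ and the statement holds. Otherwise $D\subseteq D'$, so all the bits are conditioned on. The statement for $X'$ is then equivalent to the statement for $X$ with $Y$ in place of $X_x$. It therefore holds if $D'\supsetneq D$ and fails if $D'=D$.

(b) and (c) Let $I\in\mathcal C$ violate only $\lambda(x,D)$. We may assume that a statement lies in $I$ exactly when its restriction to $V_x$ does. For distributions, this amounts to making the later variables constant.

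Some $\sigma\in L$ fails in $I$. Let $Q$ be the intersection of $V_x$ with the set of ancestors of the vertices of $\sigma$. By (F1) and (F3), the restriction of $\sigma$ to $V_x$ is a separation in $H_Q$. By Lemma 5, $x\in Q$ and $D$ is the district of $x$ in $G_Q$. Thus $\sigma$ and $x$ determine $D$, which proves the bound at each vertex. The first vertex has no essential statement, so $|E_{\mathcal C}|\le(n-1)|L|$.

If $\sigma$ is ordered, its response is not before $x$, because $x\in Q$. It is not after $x$, because the restriction of $\sigma$ fails. So $\sigma$ alone determines $(x,D)$, which proves (b).

For sharpness, take an isolated first vertex $v_1$ and a complete DAG on $v_2,\dots,v_n$. The parity distribution on $\{v_1,v_i\}$ shows that the local statement at $v_i$ is essential for each $i\geq2$. The single statement $v_1\perp V-v_1$ is a basis.

(d) Apply Theorem 8 to the list of all local statements other than $\lambda(x,D)$. Condition (iv) holds trivially at every other pair. ∎

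### 3.3 The Local Markov Property without Composition

For an MVR CG, consider the $n$ statements
$$\ell(v):\qquad v\perp V\setminus\big(pa(v)\cup de(ne(v)+v)\big)\mid pa(v).$$
Kang and Tian (2005, Theorem 2) show that these are $m$-separations and that they imply the global property under composition.

The version printed in Javidian and Valtorta (2018, Section 3.3) does not exclude the proper descendants of neighbors. For $v\leftrightarrow u\to w$ it asserts $v\perp w$, which is not an $m$-separation, so we use the form above. The following theorem is an analogue of a result of Matúš (1992) for undirected graphs.

**Theorem 11.** *For an MVR CG $G$, the following conditions are equivalent:*

*(i) the statements $\ell(v)$ form an $\mathcal S$-basis;*

*(ii) they form a $\mathcal P$-basis;*

*(iii) $H_{an(e\cup f)}$ is complete for all bidirected edges $e,f$, equal or distinct.*

**Proof.** (i)⇒(ii): This holds because $\mathcal P\subseteq\mathcal S$.

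(ii)⇒(iii): Suppose $i,j$ are nonadjacent in $H_S$, where $S=an(e\cup f)$. The parity distribution on $S$ violates the $m$-separation $i\perp j\mid S\setminus\{i,j\}$. By (F5), it can violate $\ell(v)$ only if $v\in S$ has neither a child nor a neighbor in $S$. There is no such vertex.

(iii)⇒(i): Let $Q$ be ancestral. If $v\in Q$ has neither a child nor a neighbor in $Q$, then $\ell(v)$ gives $v\perp Q\setminus(pa(v)+v)\mid pa(v)$. Delete $v$ and repeat for as long as possible, ending with an ancestral set $Q_0$. Every vertex of $Q_0$ is an ancestor of an endpoint of a bidirected edge in $Q_0$. So $H_{Q_0}$ is complete, by (iii) and (F1).

Take a complete DAG on $Q_0$ and append the deleted vertices in reverse order, with their parents in $G$. The moral graph of this DAG is a subgraph of $H_Q$. By (F4), every separation in $H_Q$ holds. ∎

## 4. A Reduced MR Markov Property for MVR Chain Graphs

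In this section $G$ is an MVR CG, $T$ is a chain component, and $P=pre(T)$. For $T'\subseteq T$ and nonempty connected $A\subseteq T'$, put
$$N=ne(A)\cap T',\qquad R=T'\setminus(A\cup N),\qquad \mathcal Z=\{P\}\cup\{pa(A+y):y\in N\}.$$
The two MR statements for $A$ combine into the $m$-separation
$$s(A,T'):\qquad A\perp R\cup(P\setminus pa(A))\mid pa(A).$$

**Definition 12.** The set $A$ is *full* in $T'$ if $R$ has a connected component in which every vertex of $N$ has a neighbor. It is *$\mathcal C$-critical* in $T'$ if it is full or the following condition holds.

- For $\mathcal C=\mathcal S$: the smallest modular cut on $P$ containing $\mathcal Z$ does not contain $pa(A)$.
- For $\mathcal C=\mathcal P$: there are a vector $X_P$ that is globally Markov for $G_P$ and an event that is determined by $X_Z$ for every $Z\in\mathcal Z$, but not by $X_{pa(A)}$. Here "determined" means up to null sets.

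Fullness says that $N$ is a minimal separator of $T'$ with $A$ as a full component. The condition for $\mathcal P$ asks for common information in the sense of Gács and Körner (1973).

**Lemma 13.** *Suppose $A$ is not $\mathcal C$-critical in $T'$. Let $I\in\mathcal C$ contain all $m$-separations within $P$, and also*

*(a) $K\perp(A\cup R)\setminus K\mid P$ for every component $K$ of $R$;*

*(b) $A\perp P\setminus pa(A+y)\mid pa(A+y)$ for every $y\in N$.*

*Then $I$ contains $s(A,T')$.*

**Proof.** Let $K_1,\dots,K_r$ be the components of $R$. From (a) we get $A\perp K_i\mid P\cup K_1\cup\dots\cup K_{i-1}$, and hence $A\perp R\mid P$. By contraction it remains to show $A\perp P\setminus pa(A)\mid pa(A)$.

For $\mathcal S$, the sets $Z\subseteq P$ with $A\perp P\setminus Z\mid Z$ form a modular cut, by Lemma 16 in the appendix. This cut contains $\mathcal Z$, and so it contains $pa(A)$.

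For $\mathcal P$, let $f$ be the conditional probability of an event about $X_A$ given $X_P$. By (b), each event $\{f>t\}$ is determined by $X_Z$ for every $Z\in\mathcal Z$. It is therefore determined by $X_{pa(A)}$, so $f$ is almost surely a function of $X_{pa(A)}$. ∎

**Theorem 14.** *Let $G$ be an MVR CG and $\mathcal C\in\{\mathcal S,\mathcal P\}$.*

*(a) A local pair $(x,D)$ with $x\in T$ is $\mathcal C$-essential if and only if $D$ is $\mathcal C$-critical in $T\cap V_x$.*

*(b) The statements $s(A,T)$, for all chain components $T$ and all sets $A$ that are $\mathcal C$-critical in $T$, form a $\mathcal C$-basis.*

*(c) If $L$ is any $\mathcal C$-basis, no vertex lies in more than $|L|$ of the sets in (b). Hence the basis in (b) has at most $n|L|$ statements.*

**Proof.** (a) Take $A=D$ and $T'=T\cap V_x$. By (1), every local pair $(x,D')$ with $D'\ne D$ has one of two types:

- *Type 1:* $D\not\subseteq W(x,D')$.
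- *Type 2:* $D+y\subseteq D'$ for some $y\in N$.

Suppose first that $D$ is critical.

*Case 1: $D$ is full, with component $K$.* The parity distribution on $S=D\cup K$ violates $\lambda(x,D)$. By (F5), it satisfies the local statements at other vertices and those of type 1. For type 2, $S\subseteq W(x,D')$ forces $K\subseteq D'$, because $y$ has a neighbor in $K$. Then $S-x\subseteq M(x,D')$, so the statement holds.

*Case 2: $D$ is not full and $\mathcal C=\mathcal S$.* Let $\mathcal F_0$ be the modular cut in Definition 12. The family $\{K\subseteq U_x: D-x\subseteq K,\ K\cap P\in\mathcal F_0\}$ is a modular cut crossed by $\lambda(x,D)$. It does not contain $W(x,D')-x$ for type 1, and it contains $M(x,D')$ for type 2. By Lemma 17, $(x,D)$ is essential.

*Case 3: $D$ is not full and $\mathcal C=\mathcal P$.* Take $X_P$ as in Definition 12, and let $Y$ be the indicator of the event. Let $X_d$, $d\in D-x$, be new independent fair bits. Put $X_x=Y+\sum_{d\in D-x} X_d \pmod 2$, and make the remaining variables constant. The local statements at vertices other than $x$ hold. For type 1, $X_x$ is independent of $X_{W(x,D')-x}$. For type 2, $X_x$ is a function of $X_{M(x,D')}$. Finally, $\lambda(x,D)$ fails, since it would give $Y=\mathbb E[Y\mid X_P]=\mathbb E[Y\mid X_{pa(D)}]$.

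Conversely, suppose $D$ is not critical, and let $I\in\mathcal C$ contain all the other local statements. Then Lemma 5 applies to $P$. For each $y\in N$ it also applies to $W(x,D)+y$ and to $P\cup(D+y)$, because the district of $x$ in these sets differs from $D$.

For a component $K$ of $R$, choose $y\in N$ with no neighbor in $K$. Then $K$ is a district without children in $G_{W(x,D)+y}$, so (F2) gives hypothesis (a) of Lemma 13. For any $y\in N$, the set $D+y$ is a district without children in $G_{P\cup(D+y)}$, which gives hypothesis (b). Hence $s(D,T')$ holds, and weak union yields $\lambda(x,D)$. So $(x,D)$ is not essential.

(b) Let $I\in\mathcal C$ contain the listed statements. By induction on the chain components, assume that it contains all $m$-separations within $P$. We derive $s(A,T)$ for every connected $A\subseteq T$ by downward induction on $|A|$.

Suppose $A$ is not critical. Each component $K$ of $R$ satisfies $ne(K)\subseteq ne(A)$, and $A$ lies in one component of $T\setminus(K\cup ne(K))$. So $K$ is full, and $s(K,T)$ gives hypothesis (a) of Lemma 13. The statements $s(A+y,T)$ give hypothesis (b). Thus $s(A,T)$ holds.

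Every $\lambda(x,D)$ with $x\in T$ follows from $s(D,T)$ by decomposition and weak union. Lemma 5 completes the induction.

(c) Place the vertex last within its chain component, and combine (a) with Theorem 10(c). ∎

Every $\mathcal P$-critical set is $\mathcal S$-critical. This follows from (a) by ordering $T$ so that $T'$ comes first and ends with a vertex of $A$.

When the past of $T$ is a DAG, the two notions agree and can be tested in polynomial time. Put $M=pa(A)$. For $u,v\in P\setminus M$, say that $u$ *reaches* $v$ if there is a path from $u$ to $v$ in $P\setminus M$ along forward arrows of $G$ and edges of $H_{an(M)}$. Paths of length zero are allowed. For $M=\emptyset$, the condition below asks for a common ancestor, as in Steudel and Ay (2015).

**Proposition 15.** *Suppose $G_P$ has no bidirected edge and $A$ is not full in $T'$. For either class, $A$ is critical in $T'$ if and only if some $u\in P\setminus M$ reaches a vertex of $pa(y)\setminus M$ for every $y\in N$.*

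**Proof.** Call $Z$ *closed* if $M\subseteq Z\subseteq P$ and $Z$ contains every vertex that reaches $Z\setminus M$. Let $Z,Z'$ be closed. Then $Z\cap Z'$ is closed and $Q=an(M)\cup Z\cup Z'$ is ancestral.

Suppose $v\in Z\setminus Z'$ is adjacent in $H_Q$ to $v'\notin Z\cap Z'$. Both lie in $pa(w)+w$ for some $w\in Q$. If $w\in an(M)$, then $v'$ reaches $v$. Otherwise both reach $w$, so $w\notin Z'$ and $w\in Z$. In either case $v'\in Z\setminus Z'$. Hence $Z\setminus Z'\perp_m Z'\setminus Z\mid Z\cap Z'$.

By (C1) and (C2), a modular cut containing $\mathcal Z$ therefore contains the intersection of the smallest closed supersets of the members of $\mathcal Z$. If no vertex $u$ as in the statement exists, this intersection is $M$. Then $A$ is not $\mathcal S$-critical.

Now suppose $u$ exists, and let $S$ be the set of vertices it reaches. If $u\in an(M)$, let $S_0=S\cap an(M)$, which is the component of $u$ in $H_{an(M)}$ with $M$ deleted. Otherwise let $S_0=\{u\}$. Give each $v\in S_0$ an independent fair bit $\varepsilon_v$, and define $X_P$ as follows.

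- For $v\in S$, let $X_v\subseteq\{0,1\}$ be the union of the $X_w$ over its parents $w\in S$, together with $\varepsilon_v$ if $v\in S_0$.
- For $m\in M$, let $X_m=1$ if the union of the $X_w$ over its parents $w\in S$ has at most one element, and $X_m=0$ otherwise.
- The other variables are constant.

Each variable is a function of its parents and independent noise, so $X_P$ is Markov for $G_P$.

If all the bits agree, then all $X_m=1$. The converse is trivial if $u\notin an(M)$, so suppose $u\in an(M)$ and all $X_m=1$. Each $v\in S_0$ has a directed path within $S_0$ to a parent of $M$, so $X_v=\{\varepsilon_v\}$. Two vertices of $S_0$ that are adjacent in $H_{an(M)}$ lie in $pa(w)+w$ for some $w\in M\cup S_0$, so their bits agree. By connectivity, all the bits agree.

The event that all bits equal $1$ is thus determined by $X_{M+v}$ for each $v\in S$, and so by $X_Z$ for each $Z\in\mathcal Z$. It is not determined by $X_M$, which takes the same value when all bits equal $0$. Hence $A$ is $\mathcal P$-critical. ∎

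**Example 2 (an exponential saving).** Let $G$ be the bidirected tree with a center and $k\ge2$ legs of length two. Here $P=\emptyset$, so the critical sets are the full ones. These are the $3k$ components obtained by deleting one non-leaf vertex, and Theorem 14 gives a basis of $3k$ statements.

For every ordering, there are at least $2^{k-2}$ nontrivial local statements at the last vertex $x$. To see this, let $D$ contain the center and the leg of $x$, if any. Omit one fixed other leg, and include any subset of the remaining legs.

**Example 3 (positivity changes the problem).** Let $P$ be a complete DAG on $p_1,\dots,p_k$. Let $T$ be a bidirected clique on $a_1,\dots,a_k$, with $pa(a_i)=\{p_i\}$. By Proposition 15, every nonempty proper $A\subset T$ is critical: take $u$ to be the first vertex of $P\setminus pa(A)$. By Theorem 14(c), every $\mathcal P$-basis, of whatever form, has at least $2^{k-1}-1$ statements.

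Under the intersection axiom, the $k$ statements $T-a_i\perp p_i\mid P-p_i$ already imply every $s(A,T)$.

**Example 4 (semi-graphoids and distributions differ).** Let $P=\{1,\dots,5\}$, with $i\leftrightarrow i+2$ modulo $5$. Let $T$ be the star $x\leftrightarrow y_i$, $i=1,\dots,5$, with $pa(x)=\emptyset$ and $pa(y_i)=\{i,i+1\}$. Take $A=\{x\}$. Then $R=\emptyset$, so $A$ is not full.

Consider the family of subsets of $P$ that contain some $\{i,i+1\}$. The only disconnected subsets of $P$ are $\{i,i+1\}$ and $\{i-1,i,i+1\}$. So (C2) could apply nontrivially only to $\{i-1,i\}$ and $\{i,i+1\}$. It does not, because $i-1\leftrightarrow i+1$. The family is therefore a modular cut without $\emptyset$, and $A$ is $\mathcal S$-critical.

Now let $X_P$ be Markov for $G_P$, and let an indicator $Y$ equal $F_i(X_i,X_{i+1})$ almost surely for each $i$. Let $X'$ be an independent copy of $X$. Since $X_i$ is independent of $(X_{i-1},X_{i+1})$, the identity $F_{i-1}(X_{i-1},X_i)=F_i(X_i,X_{i+1})$ remains true when $X_i$ comes from one copy and the other two variables come from the other. Hence, almost surely,
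$$F_1(X_1,X_2')=F_2(X_2',X_3)=F_3(X_3,X_4')=F_4(X_4',X_5)=F_5(X_5,X_1')=F_1(X_1',X_2).$$
The two ends are independent, so they are constant. They have the same law as $Y$, so $Y$ is constant. Thus $A$ is not $\mathcal P$-critical.

With $x$ last, deleting $\lambda(x,\{x\})$ from the local statements leaves a $\mathcal P$-basis that is not an $\mathcal S$-basis.

## Conclusion and Summary

For semi-graphoids, a recursive list of $m$-separations defines the model exactly when it crosses the same modular cuts as the global Markov property. For distributions this condition is sufficient, but by Example 4 it is not necessary. Each of the two classes has a unique least basis of local statements. Table 1 compares the resulting properties with earlier ones.

Our optimality results concern the number of statements, not the time needed to find them. The closure test of Theorem 10(d) may take exponential time. We do not know whether $\mathcal P$-criticality is decidable in general, although Proposition 15 decides it when the past is a DAG.

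| Markov property | Graphs | Equivalent to the global property for | Length |
|---|---|---|---|
| MR, type IV | MVR CGs | semi-graphoids | can be exponentially longer than necessary |
| Reduced ordered local | ADMGs | semi-graphoids | can be exponentially longer than necessary |
| Any recursive list | ADMGs | semi-graphoids, exactly as in Theorem 8 | depends on the list |
| Local, $\ell(v)$ | MVR CGs | $\mathcal S$ and $\mathcal P$, exactly as in Theorem 11 | $n$ |
| Essential, $E_{\mathcal C}$ | ADMGs | $\mathcal C$ | shortest ordered list; within $n-1$ times the shortest list |
| Critical sets | MVR CGs | $\mathcal C$ | within $n$ times the shortest list |

Table 1: Markov properties without intersection or composition.

## Appendix A. Proof of Theorem 8

We first show that Markov blankets form a modular cut. We then pass from modular cuts to semi-graphoids and back.

**Lemma 16.** *Let $Q$ be ancestral and disjoint from $A$. Let the semi-graphoid $I$ contain all $m$-separations within $Q$. The sets $K\subseteq Q$ for which $I$ contains $A\perp Q\setminus K\mid K$ form a modular cut containing $Q$.*

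**Proof.** The set $Q$ qualifies trivially, and weak union gives (C1). For (C2), put $C=K\cap K'$. The statement for $K$ gives $K'\setminus K\perp A\mid K$. By hypothesis, $K'\setminus K\perp K\setminus K'\mid C$. Contraction and decomposition give $A\perp K'\setminus K\mid C$. Contraction with the statement for $K'$ gives $A\perp Q\setminus C\mid C$. ∎

**Lemma 17.** *Let $\mathcal F$ be a modular cut on $U_x$. There is a structural semi-graphoid in which an ordered $m$-separation fails exactly when it has response $x$ and crosses $\mathcal F$.*

**Proof.** Let $h$ be the entropy function of the vector in (F3), scaled so that every nonzero value of $\Delta h$ is at least $1$. For $K\subseteq U_x$, put $\varphi(K)=0$ if $K\in\mathcal F$ and $\varphi(K)=1$ otherwise. By (C1), $\varphi$ is nonincreasing. Following the matroid construction, define for $K\subseteq V$
$$g(K)=h(K\cap U_x)+\mathbf 1[x\in K]\,\varphi(K\cap U_x).$$

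For submodularity it suffices to check that $\Delta g\geq0$ when both sides are single vertices. The function $g$ ignores the vertices after $x$. For distinct $i,j\in U_x$ outside $K\subseteq U_x$, the remaining cases are
$$\Delta g(x,j\mid K)=\varphi(K)-\varphi(K+j)\ge0,\qquad \Delta g(i,j\mid K)=\Delta h(i,j\mid K)\ge0,$$
$$\Delta g(i,j\mid K+x)=\Delta h(i,j\mid K)+\Delta\varphi(i,j\mid K).$$
The term $\Delta\varphi$ is negative only when $K+i,K+j\in\mathcal F$ and $K\notin\mathcal F$, and then it equals $-1$. In that case (C2) shows that $i,j$ are not $m$-separated given $K$, so $\Delta h\ge1$. Hence $g$ is submodular.

On an ordered $m$-separation with response before $x$, we have $\Delta g=\Delta h=0$. With response after $x$, we have $\Delta g=0$ as well. Finally, $\Delta g(x,B\mid C)=\varphi(C)-\varphi(B\cup C)$, which is nonzero exactly when the statement crosses $\mathcal F$. ∎

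**Lemma 18.** *Let the semi-graphoid $I$ violate $\lambda(x,D)$. Suppose it contains all local statements with response before $x$, and all $\lambda(x,D')$ with $D'\supsetneq D$. Then there is a modular cut on $U_x$ such that*

- *all its members contain $D-x$;*
- *$\lambda(x,D)$ crosses it;*
- *no $m$-separation with response $x$ that lies in $I$ crosses it.*

**Proof.** Write $W=W(x,D)$, $M=M(x,D)$ and $Q=W-x$. The set $Q$ is ancestral. By Lemma 5, $I$ contains all $m$-separations within $U_x$. Let
$$\mathcal F=\{K\subseteq U_x:\ M\subseteq K\ \text{ and }\ (x\perp Q\setminus K\mid Q\cap K)\in I\}.$$
This is the lift of the cut in Lemma 16, intersected with the supersets of $M$, so it is a modular cut. It contains $Q$ but not $M$, so $\lambda(x,D)$ crosses it.

Let $x\perp B\mid C$ be an ordered $m$-separation in $I$ with $B\cup C\in\mathcal F$. We must show that $C\in\mathcal F$. Put $W^*=an((B\cup C)+x)\subseteq V_x$. Since $D\subseteq W^*$, every vertex of $M$ is adjacent to $x$ in $H_{W^*}$. So $M$ misses $B$, and $M\subseteq C$. We claim that $I$ contains
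$$x\perp B\cap W\mid C\cap W.\tag{2}$$

*Case 1: $W^*\subseteq W$.* Then (2) is the given statement.

*Case 2: $W^*\not\subseteq W$.* Let $y$ be the first vertex of $W^*\setminus W$. Its parents lie in $W\cap W^*$, so both $W+y$ and $W_1=(W\cap W^*)+y$ are ancestral subsets of $V_x$. The maximality of $W$ forces $y\in ne(D)$. Hence the district of $x$ in $G_{W_1}$ strictly contains $D$. By Lemma 5, $I$ contains every separation in $H_{W_1}$.

Since $H_{W_1}$ is a subgraph of $H_{W^*}$, the set $C\cap W_1$ separates $x$ from $B\cap W$ in $H_{W_1}$. The vertex $y$ has no child in $W_1$, because $W$ is ancestral. By (F2), a path in $H_{W_1}$ that passes through $y$ can be shortened by omitting $y$. So $(C\cap W_1)-y=C\cap W$ also separates $x$ from $B\cap W$. This proves (2).

Since $B\cup C\in\mathcal F$, the model $I$ contains $x\perp Q\setminus(B\cup C)\mid Q\cap(B\cup C)$. Contraction with (2) gives $x\perp Q\setminus C\mid Q\cap C$. Hence $C\in\mathcal F$. ∎

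**Proof of Theorem 8.** By (F3), the $m$-separations form a semi-graphoid, so the pieces of $L$ are $m$-separations. A semi-graphoid contains $L$ exactly when it contains these pieces.

**(i)⇒(ii):** Structural semi-graphoids are semi-graphoids.

**(ii)⇒(iii):** Suppose a modular cut on $U_x$ is crossed by an $m$-separation but by no piece of $L$. The semi-graphoid of Lemma 17 then contains $L$ and violates the global property.

**(iii)⇒(iv):** The family in (iv) is a modular cut that no piece of $L$ crosses. By (iii), $\lambda(x,D)$ does not cross it either. It contains $W(x,D)-x$, so it contains $M(x,D)$.

**(iv)⇒(i):** The global property contains $L$. Conversely, suppose a semi-graphoid contains $L$ and violates the global property. By Lemma 5 it violates some $\lambda(x,D)$. Choose $x$ as early as possible, and then $D$ maximal. The cut of Lemma 18 satisfies (C1), (C2) and (C3). It contains $W(x,D)-x$ but not $M(x,D)$, which contradicts (iv). ∎
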